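# GradCAM Still Sees through Walls after Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** GradCAM explains the decision of an image classifier by a saliency map. Taimeskhanov, Sicre and Garreau proved that this map is positive in expectation on regions that the classifier cannot access, for an untrained network with one dense layer. In this paper, we remove both restrictions. At initialization, we compute the expected score for every width and any number of dense layers, up to an exponentially small relative error. We then prove that the score keeps its order of magnitude throughout gradient flow training of all the layers of a wide network. This holds for almost every training set and for every class, including the predicted one. We also give a bound for stochastic gradient descent that allows the weights to move by a constant fraction of their size. Finally, for linear heads with average pooling and translation-invariant data, we show that a low test loss forces a high score on the unseen region.

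## 1 Introduction

Saliency maps are a common way to inspect a trained image classifier. Their users take a highlighted region to be one on which the prediction depends. GradCAM [1] builds such a map by adding up the channels of a convolutional layer, with one coefficient per channel. Since this coefficient is shared by all locations, a channel that matters in one place is displayed wherever it is active.

Taimeskhanov, Sicre and Garreau [2] turned this remark into a theorem. They consider $V$ random filters, followed by max pooling and one linear layer whose lower half is set to zero. The other weights are i.i.d. $\mathcal N(0,\tau^2)$. For $V>20$, they show that the score at a location $q$ with image patch $m_q$ satisfies
$$\mathbb E[\mathrm{GC}_q]\ \ge\ \frac{V-20}{\sqrt V}\sqrt{\frac{h'w'}{16\pi}}\,\frac{\tau^2}{hw}\,\|m_q\|, \tag{1}$$
where $h\times w$ and $h'\times w'$ are the sizes of the maps before and after pooling. They point out two limitations: the network is untrained, and it has a single dense layer. For trained networks, their evidence is experimental.

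Knowing that wide networks stay near their initialization does not close this gap. Training can change the score by as much as its initial value. With several dense layers, the score is not even continuous in the weights. Our main message is that, nevertheless, **the score of an unseen region keeps its order of magnitude during training, at any depth and for any class**.

### 1.1 Related work

The closest result is (1). Draelos and Carin [3] had observed that averaging gradients can highlight unused locations, and Rao et al. [4] test attribution methods on regions disconnected from the output. Woerl et al. [5] find experimentally that saliency maps of trained networks depend on the initialization. We know of no earlier analogue of (1) for trained networks.

The softmax ignores a common shift of the logits. Several works note that explanations can therefore be altered without changing the predictions [6, 7, 8]. Kunin et al. [9] describe the associated conservation law for the last layer. We combine this law with the fact that, under Gaussian initialization, the conserved vector is independent of the rest of the training trajectory.

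We also borrow standard tools. The symmetry in Lemma 1 is the one used by Hanin and Nica [10] for random ReLU networks. Proving independence of features through their kinks, counting switched ReLUs and bounding the length of the trajectory are ideas from the analysis of over-parameterized training [11, 12, 13]. The main additional step is a weighted count of switched units with no logarithmic loss (Appendix D).

### 1.2 Organization of the paper

Section 2.1 describes the model and Section 2.2 gives the conditional law of GradCAM during training. Section 2.3 contains the main result, Theorem 2. Section 3 treats general backbones and relates the score to the test loss. Section 4 concludes. Proofs are in the appendices.

## 2 Mathematical description

Throughout, $\sigma=\max(0,\cdot)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 A masked CNN

We use the model of [2], with $K\ge2$ logits and an arbitrary mask.

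**Architecture.** An image $\xi\in[0,1]^{H\times W}$ has $k\times k$ patches $m_q\in\mathbb R^{k^2}$, indexed by $q\in[h]\times[w]$. The $d_0=V$ filters are the rows of a matrix $W_0$, and the activations at $q$ are $B_q=\sigma(W_0m_q)\in\mathbb R^V$. Each channel is max pooled over disjoint $k'\times k'$ windows.

Only $N\ge1$ of these windows, called *visible*, are connected to the dense layers. The locations outside them form the *dead zone* $\mathcal D$. We call an image *non-blank* if $m_q\neq0$ for some $q\notin\mathcal D$. With $r_0\in\mathbb R^{VN}$ the visible pooled values, the logits $z\in\mathbb R^K$ are given by
$$a_\ell=W_\ell r_{\ell-1}\in\mathbb R^{d_\ell},\quad r_\ell=\sigma(a_\ell)\quad(1\le\ell<L),\qquad z=Ur_{L-1}.$$
We call $W_0,\dots,W_{L-1}$ the *hidden weights*, and write $U_c$ for the rows of $U=W_L$.

**Initialization.** All entries are independent, and those of $W_\ell$ are $\mathcal N(0,\tau_\ell^2)$. We set
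$$b_\ell=\tau_\ell\sqrt{d_\ell/2},\qquad R=b_0\cdots b_{L-1},\qquad \bar U=\frac1K\sum_cU_c(0).$$

**Training.** All weights $\theta$ are trained on the cross-entropy, with data independent of the initialization. We consider two algorithms.

- *SGD*, with any deterministic step sizes, momentum and weight decay. We let $\rho_t$ be the value at step $t$ of a weight that starts at $1$ and receives zero loss gradients. Without weight decay, $\rho_t=1$.
- *Gradient flow*, $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial\mathcal L$ is the Clarke subdifferential of the training loss. The flow may be stopped at a prescribed loss level, and $\rho_t=1$. The loss does not depend on the mean row of $U$. If there are several solutions, one is selected by a measurable rule that does not depend on $\bar U$ either.

### 2.2 Closed-form expression

**Definition 1 (GradCAM).** The score of class $c$ at location $q$ is
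$$\mathrm{GC}^c_q=\sigma\big(\langle\alpha^c,B_q\rangle\big),\qquad \alpha^c=\frac1{hw}\sum_{q'}\nabla_{B_{q'}}z_c .$$

As in automatic differentiation, $\sigma'(0)=0$ and max pooling passes its gradient to one maximizer. Let $D_\ell=\mathrm{diag}(\mathbb 1_{a_\ell>0})$ be the *gates*, and let $u_q\in\mathbb R^{VN}$ consist of $N$ copies of $B_q$. The following is Proposition 1 of [2] in matrix form.

**Proposition 1 (GradCAM scores).** We have $\mathrm{GC}^c_q=\sigma(\langle U_c,J_q\rangle)$, where
$$J_q=\frac1{hw}\,D_{L-1}W_{L-1}\cdots D_1W_1u_q .$$

Let $\Delta_c=U_c-\frac1K\sum_{c'}U_{c'}$ be the centered rows. Let $\mathcal G$ be the $\sigma$-algebra generated by the initial hidden weights, the $\Delta_c(0)$, the mini-batches, and the training and test data. A *class rule* is a $\mathcal G$-measurable class $\hat c$.

**Proposition 2 (Conditional law during training).** At any time $t$, a fixed class, the true class and the predicted class are class rules. For every $q$ there is a standard Gaussian $Z$, independent of $\mathcal G$, such that for all $c$,
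$$\mathrm{GC}^c_q=\sigma(G^c_q+s_qZ),\qquad G_q^c=\langle\Delta_c,J_q\rangle,\qquad s_q=\frac{|\rho_t|\tau_L}{\sqrt K}\|J_q\|. \tag{2}$$
Both $G_q^c$ and $s_q$ are $\mathcal G$-measurable, and
$$\frac1K\sum_c\mathbb E[\mathrm{GC}^c_q\mid\mathcal G]\ \ge\ \frac{s_q}{\sqrt{2\pi}}. \tag{3}$$

Thus **training never sees the noise $Z$, but GradCAM displays it**. Both propositions are proved in Appendix B. They remain true with average pooling, and when $B$ is computed by any backbone initialized independently of $U$.

### 2.3 Theoretical analysis

We first identify the size of the score at initialization. For $g\sim\mathcal N(0,I_d)$, conditioning on the number of positive coordinates gives
$$\kappa_d:=\mathbb E\|\sigma(g)\|=\frac{\sqrt2}{2^d}\sum_{j=1}^d\binom dj\frac{\Gamma((j+1)/2)}{\Gamma(j/2)}.$$
By Lemma 1 below, $d/\sqrt{2(d+5)}\le\kappa_d\le\sqrt{d/2}$. Define
$$\gamma_q=\frac{\tau_L\sqrt N\,\|m_q\|}{\sqrt{2\pi}\,hw}\prod_{\ell=0}^{L-1}\tau_\ell\kappa_{d_\ell}.$$

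**Theorem 1 (Expected scores at initialization).** Fix any widths, class $c$ and location $q$. If $L=1$, then $\mathbb E[\mathrm{GC}^c_q]=\gamma_q$. If $L\ge2$ and the image is non-blank, then
$$(1-2^{-V})\,\gamma_q\le\mathbb E[\mathrm{GC}^c_q]\le\gamma_q .$$

In the setting of (1), $N=h'w'/2$, and we obtain for every $V\ge1$
$$\mathbb E[\mathrm{GC}^c_q]\ge\frac V{\sqrt{V+5}}\sqrt{\frac{h'w'}{8\pi}}\,\frac{\tau^2}{hw}\,\|m_q\|.$$
This improves (1) by more than a factor $\sqrt2$ and is asymptotically exact.

We now train the network. Let $k\ge2$ and $d_0=\dots=d_{L-1}=d$. Assume that, for some $C_0$ independent of $d$,
$$\tau_L\le C_0\tau_\ell\quad(0\le\ell<L),\qquad \tau_LR\ge1/C_0. \tag{4}$$
This covers both the fixed variance $\tau^2$ of [2] and He initialization, $\tau_\ell^2=2/\text{fan-in}$. Given images $\xi_1,\dots,\xi_n$ and target probability vectors $y_1,\dots,y_n$, the cross-entropy is, up to an additive constant,
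$$\mathcal L=\frac1n\sum_{i=1}^n\mathrm{KL}\big(y_i\,\|\,\mathrm{softmax}\,z(\xi_i)\big).$$
We run gradient flow and freeze the weights once $\mathcal L\le\zeta$, where $\zeta>0$ is arbitrary. If all targets have full support, as with label smoothing, we also allow $\zeta=0$, so that training runs to convergence. Our main result is the following.

**Theorem 2 (Scores throughout training, any $L$).** For Lebesgue-almost every $(\xi_1,\dots,\xi_n)$ and all targets, the following statements hold. The constants do not depend on the width $d$, the time $t\ge0$, the non-blank test image or the location $q$.

**(a)** With probability tending to $1$ as $d\to\infty$, training succeeds: $\lim_{t\to\infty}\mathcal L(\theta(t))\le\zeta$.

**(b)** There is $C$ such that, for $d\ge C$ and every class rule $\hat c$,
$$\mathbb P\big(\mathrm{GC}^{\hat c}_q(t)\ge\gamma_q\big)\ge\frac1C,\qquad\text{and hence}\qquad\mathbb E\big[\mathrm{GC}^{\hat c}_q(t)\big]\ge\frac{\gamma_q}C .$$

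**(c)** For every $\delta>0$ there is $C_\delta$ such that, for $d\ge C_\delta$,
$$\frac1K\sum_c\mathbb E\big[\mathrm{GC}^c_q(t)\big]\ge(1-\delta)\frac{\gamma_q}{\sqrt K},\qquad \mathbb P\Big(\sup_{t\ge0}\max_c\mathrm{GC}^c_q(t)\le C_\delta\gamma_q\Big)\ge1-\delta .$$

The quantity $\gamma_q$ depends on $q$ only through $\|m_q\|$. Therefore **a trained network gives visible and unseen patches of equal norm scores of the same order, including for the class that it predicts**. For $L=1$ and fixed $\tau$, part (b) is the bound of order $\sqrt V\|m_q\|$ in (1), now valid at all times. Part (c) shows that this order is exact in probability. The constant in (b) depends on the training set, whereas the factor $1/\sqrt K$ in (c) does not.

The proof is in Appendix D. By (2), it suffices to bound $s_q$ from below and $|G^c_q|$ from above. The second bound is the difficult one. It is not needed for the average over classes, which we can therefore control in much greater generality.

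**Theorem 3 (Class-averaged scores, any data).** Fix $L,k'$, $A\ge1$ and $\delta\in(0,1)$. There are $\varepsilon>0$ and $d_*$, depending only on these numbers, with the following property. Suppose that each hidden weight matrix has at least $d_*$ rows, and at most $A$ times as many columns as rows. Train by SGD or gradient flow on any data, up to a time $t$ with $\rho_t>0$. Let $\mathcal E$ be the event
$$\|\rho_t^{-1}W_\ell(t)-W_\ell(0)\|_{\rm op}\le\varepsilon b_\ell\qquad(0\le\ell<L).$$
Then, for every non-blank image and every $q$,
$$\frac1K\sum_c\mathbb E\big[\mathrm{GC}^c_q(t)\big]\ \ge\ \big(\mathbb P(\mathcal E)-\delta\big)\,\rho_t^{L+1}\frac{\gamma_q}{\sqrt K}.$$

Here $b_\ell$ is the order of $\|W_\ell(0)\|_{\rm op}$. Each hidden layer may thus move by a fraction of its size that does not shrink with the width, and the last layer is unconstrained. The required width does not depend on the number of training images.

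## 3 General backbones

The previous lower bounds after training rely on $\bar U$. Weight decay shrinks this vector, and centering the logits removes it. We now show that the learned part of the score also reaches the dead zone.

### 3.1 Model

Let $B$ be computed by an arbitrary backbone. Take $L=1$, and let $r_0$ collect the *averages* of $B$ over $N$ disjoint visible windows of any shape. This covers the absence of pooling. With $N=1$, it covers a ResNet whose global average pooling is restricted to the visible locations. We assume that the trained weights and the activations have finite second moments.

### 3.2 Data

Let $(\xi,y)$, with $y\in[K]$, be a test pair independent of initialization and training. We use two assumptions.

**Stationarity.** For every value of the backbone weights, $\mathbb E[B_q\mid y]$ does not depend on $q$. For unpadded convolutions, this holds when the law of a receptive field, given the class, does not depend on its position.

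**Cyclic invariance.** The group $\mathbb Z_h\times\mathbb Z_w$ acts on images, preserves the law of $(\xi,y)$, and shifts $B$ cyclically. This implies stationarity. It holds for a convolutional backbone with circular padding and any dataset whose images are shifted by a uniformly random multiple of the total stride.

### 3.3 Results

Following [2], but before up-sampling, we measure the share of the map in the dead zone by
$$\mu^2=\sum_{q\in\mathcal D}(\mathrm{GC}^y_q)^2\Big/\sum_q(\mathrm{GC}^y_q)^2,$$
with $\mu=0$ for the zero map.

**Theorem 4 (Scores and test loss).** Let $\mathcal R$ be the expected test cross-entropy at any time of training, and set
$$\eta=\frac{K-1}{K\,hw}\log\frac{K-1}{e^{\mathcal R}-1}.$$
Under stationarity, every location satisfies
$$\mathbb E[\mathrm{GC}^y_q]\ge\max\Big(\eta,\ \frac\eta2+\frac{\mathbb E[s_q]}{\sqrt{2\pi}}\Big).$$
Under cyclic invariance, moreover,
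$$\mathbb E[\mu^2]=\frac{|\mathcal D|}{hw}\,\mathbb P(\mathrm{GC}^y\ne0)\ \ge\ \frac{|\mathcal D|}{2hw}\Big(1-\frac{\mathcal R}{\log K}\Big).$$

We have $\eta>0$ as soon as the network beats the uniform prediction, and $\eta\to\infty$ as $\mathcal R\to0$. **The better the classifier, the larger the guaranteed score of the true class in the dead zone.**

No bound in terms of the loss alone holds for $L=2$. Take $B=\xi$, and let the two classes be vertical and horizontal black-and-white stripes of period two, with random phase. Set
$$z_1=-z_2=T\big(|\xi_{11}-\xi_{12}|-|\xi_{11}-\xi_{21}|\big),$$
using $|x|=\sigma(x)+\sigma(-x)$. The loss is $\log(1+e^{-2T})$. Yet the rows of $W_1$ sum to zero, so $J_q=0$ everywhere.

## 4 Conclusion

The failure of GradCAM proved in [2] at initialization persists through training, for any number of dense layers and for the predicted class. For linear heads with average pooling on stationary data, it is forced by a low test loss.

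Some restrictions remain. Theorems 1–3 keep the single convolutional layer of [2]. Theorem 2 requires a width that is large in terms of the training set and, for hard labels, a positive stopping level. Extending it to deep backbones is a natural next step.

## A Technical results

We use three published facts.

- **(F1)** [14] The operator norm of a $p\times p'$ standard Gaussian matrix exceeds $\sqrt p+\sqrt{p'}+x$ with probability at most $e^{-x^2/2}$.
- **(F2)** (Harris' inequality [15].) Two square-integrable, coordinatewise non-decreasing functions of independent real variables have non-negative covariance.
- **(F3)** [16, Section 5] Let $\mathcal L$ be locally Lipschitz and definable in an o-minimal structure, as is any such function built from polynomials, $\max$, $\exp$ and $\log$. Along any absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, we have $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$ almost everywhere.

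**Lemma 1 (Gated Gaussian vectors).** Let $(g_v,\tilde g_v)_{v\le d}$ be i.i.d. centered Gaussian pairs with unit variances and any correlation. Let $D=\mathrm{diag}(\mathbb 1_{g>0})$. Then $Y=\|D\tilde g\|^2$ has the law of $\|\sigma(g)\|^2$, with mean $d/2$ and variance $5d/4$. Moreover, $d/\sqrt{2(d+5)}\le\kappa_d\le\sqrt{d/2}$.

*Proof.* The law of a pair is invariant under changing both signs. Hence $\mathbb 1_{g_v>0}$ is a fair coin independent of $|\tilde g_v|$, which gives the law and the moments. The upper bound is Jensen's inequality. The lower bound follows from Hölder's inequality $\mathbb EY\le(\mathbb E\sqrt Y)^{2/3}(\mathbb EY^2)^{1/3}$ and $\mathbb EY^2=d(d+5)/4$. ∎

**Normalized units.** Dividing each hidden $W_\ell$ by $b_\ell$ leaves the gates unchanged and gives its initial entries variance $2/d_\ell$. In these units, for $m_q\ne0$, set
$$j_0=\frac{u_q}{\sqrt N\|m_q\|},\qquad j_\ell=D_\ell W_\ell j_{\ell-1}.$$
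The original network then has $J_q=\bar J_q\,j_{L-1}$, where $\bar J_q=\sqrt N\|m_q\|R/(hw)$. By Lemma 1,
$$6^{-L/2}\,\tau_L\bar J_q\le\sqrt{2\pi}\,\gamma_q\le\tau_L\bar J_q. \tag{5}$$
If $m_q=0$, both the score and $\gamma_q$ vanish, so we exclude this case from the proofs of Theorems 1–3. We also write $M(\xi)^2=\sum_{q'\notin\mathcal D}\|m_{q'}\|^2$.

**Lemma 2 (Stability on a ball).** Fix $L,k',A$ and $\delta\in(0,1)$. There are $\varepsilon,C>0$, depending only on these numbers, with the following property. Suppose that each hidden $W_\ell$ has at most $Ad_\ell$ columns, and fix a non-blank image and a location. In normalized units, with probability at least $1-C/\min_\ell d_\ell$:

1. $\|W_\ell\|_{\rm op}\le C$ and $\|r_\ell\|\ge M(\xi)/C$ for all $\ell<L$;
2. all hidden weights with $\max_\ell\|W'_\ell-W_\ell\|_{\rm op}\le\varepsilon$ satisfy $\|j'_{L-1}\|\ge1-\delta$, and $\|r'_\ell-r_\ell\|\le\delta\|r_\ell\|$ for all $\ell<L$.

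*Proof.* Fix $s\in(0,1/2)$ and write $M=M(\xi)$.

*A good event.* By (F1), $\|W_\ell\|_{\rm op}\le\sqrt2(2+\sqrt A)$ except with probability $e^{-d_\ell/2}$. By Lemma 1, $\|B_{q'}\|^2$ has mean $\|m_{q'}\|^2$ and standard deviation $\|m_{q'}\|^2\sqrt{5/V}$. Standard deviations are subadditive. Chebyshev's inequality therefore gives, except with probability $O_s(1/V)$,
$$\big|\|j_0\|^2-1\big|\le s,\qquad \|r_0\|^2\ge\frac1{k'^2}\sum_{q'\notin\mathcal D}\|B_{q'}\|^2\ge\frac{M^2}{2k'^2}.$$

For $\ell\ge1$, put $d=d_\ell$ and write
$$W_\ell r_{\ell-1}=\sqrt{2/d}\,\|r_{\ell-1}\|\,g,\qquad W_\ell j_{\ell-1}=\sqrt{2/d}\,\|j_{\ell-1}\|\,\tilde g .$$
Given the earlier layers, $(g,\tilde g)$ is as in Lemma 1. By Chebyshev's inequality, except with probability $O_s(1/d)$,
$$\|r_\ell\|^2\ge\tfrac12\|r_{\ell-1}\|^2,\quad \Big|\frac{\|j_\ell\|^2}{\|j_{\ell-1}\|^2}-1\Big|\le s,\quad \sum_v\tilde g_v^4\le4d,\quad \#\{v:|g_v|\le s\}\le sd .$$
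On the intersection of these events, statement 1 holds.

*Perturbation.* Take $\varepsilon=s^{3/2}$. In this paragraph, $C$ does not depend on $s$. We have $\|j_0'-j_0\|\le\varepsilon$ and $\|r_0'-r_0\|\le\varepsilon M\le C\varepsilon\|r_0\|$. Next,
$$\|r'_\ell-r_\ell\|\le\|a'_\ell-a_\ell\|\le C\|r'_{\ell-1}-r_{\ell-1}\|+\varepsilon\|r_{\ell-1}\|.$$
By induction, $\|a_\ell'-a_\ell\|\le C\varepsilon\|r_{\ell-1}\|$ and $\|r_\ell'-r_\ell\|\le C\varepsilon\|r_\ell\|$.

So $g$ is perturbed by a vector of squared norm at most $C\varepsilon^2d$. A gate with $|g_v|>s$ changes only if its coordinate moves by more than $s$. Hence at most $sd+C\varepsilon^2d/s^2\le Csd$ gates change. By Cauchy–Schwarz,
$$\|(D'_\ell-D_\ell)W_\ell j_{\ell-1}\|^2\le\frac Cd\sqrt{Csd\cdot4d}\le C\sqrt s .$$
Thus $\|j'_\ell-j_\ell\|\le C\|j'_{\ell-1}-j_{\ell-1}\|+Cs^{1/4}$, and $\|j'_{L-1}\|\ge(1-s)^{L/2}-Cs^{1/4}$. Choosing $s$ small proves statement 2. ∎

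## B Proofs of Propositions 1 and 2

**Proposition 1.** The partial derivatives of a pooled value sum to one over its window. Hence $hw\,\alpha^c_v$ is the sum of the $N$ coordinates of $\nabla_{r_0}z_c$ that belong to channel $v$. This gives $hw\langle\alpha^c,B_q\rangle=\langle\nabla_{r_0}z_c,u_q\rangle$, and the chain rule concludes. ∎

**Proposition 2.** The mean of i.i.d. Gaussian vectors is independent of their deviations from the mean. So $\bar U\sim\mathcal N(0,\tau_L^2I/K)$ is independent of $\mathcal G$.

For a training example, the residual $e=\mathrm{softmax}(z)-y_i$ depends on $U$ only through $\Delta$, and its coordinates sum to zero. The gradients $e_cr_{L-1}$ of the rows $U_c$ therefore sum to zero. The vector propagated to the hidden layers is $U^\top e=\Delta^\top e$.

By induction on the steps of SGD, the hidden weights, $\Delta$ and their momentum buffers are $\mathcal G$-measurable. The mean row receives zero loss gradients, so
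$$U_c(t)=\Delta_c(t)+\rho_t\bar U.$$
For the flow, the same conclusions follow from the selection rule, since the $U$-component of every Clarke subgradient is $\nabla_U\mathcal L$.

Thus $J_q$ and the differences between logits are $\mathcal G$-measurable. So is the predicted class, with ties broken by index. Equation (2) holds with $Z=\pm\sqrt K\langle\bar U,J_q/\|J_q\|\rangle/\tau_L$, where the sign is that of $\rho_t$ and any fixed unit vector is used if $J_q=0$. Finally, $\sum_cG^c_q=0$ and $\sigma$ is convex, so $\frac1K\sum_c\mathrm{GC}^c_q\ge\sigma(s_qZ)$. This gives (3). ∎

## C Proofs of Theorems 1 and 3

**Theorem 1.** Integrating over $U_c$ gives $\mathbb E[\mathrm{GC}^c_q]=\tau_L\mathbb E\|J_q\|/\sqrt{2\pi}$. Also $\mathbb E\|u_q\|=\sqrt N\tau_0\kappa_V\|m_q\|$. This settles $L=1$.

For $L\ge2$, let $x_0=u_q$ and $x_\ell=D_\ell W_\ell x_{\ell-1}$. Lemma 1 gives
$$\mathbb E\big[\|x_\ell\|\mid W_0,\dots,W_{\ell-1}\big]=\tau_\ell\kappa_{d_\ell}\|x_{\ell-1}\|\,\mathbb 1_{r_{\ell-1}\ne0}.$$
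For $\ell\ge2$ the indicator can be dropped, because $r_{\ell-1}=0$ implies $D_{\ell-1}=0$. Therefore
$$\mathbb E[\mathrm{GC}^c_q]=\gamma_q\,\frac{\mathbb E[\|u_q\|\mathbb 1_{r_0\ne0}]}{\mathbb E\|u_q\|}.$$
Pixels are non-negative, so $\|u_q\|$ and $\mathbb 1_{r_0\ne0}$ are non-decreasing in the entries of $W_0$. By (F2), the ratio lies between $\mathbb P(r_0\neq0)$ and $1$. A non-zero visible patch activates at least one filter with probability $1-2^{-V}$. ∎

**Theorem 3.** Apply Lemma 2 with $\delta/2$, and take $d_*$ so large that it fails with probability at most $\delta/2$. The vector $J_q$ is positively homogeneous of degree $L$ in the hidden weights. Thus $\|J_q(t)\|\ge(1-\delta/2)\rho_t^L\bar J_q$ with probability at least $\mathbb P(\mathcal E)-\delta/2$. Taking expectations in (3) and using (5) gives the result. ∎

## D Proof of Theorem 2

Fix $\delta\in(0,1)$. Below, $d$ is large, and $C$ denotes constants depending only on $\delta$, the training set, $\zeta$, $C_0$, and the architecture apart from $d$. Rescaling the test image changes neither the gates nor the $j_\ell$, so we assume $M(\xi)=1$.

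### Step 1. Independence of the features

For an image $\xi$, let $\varphi_\xi:\mathbb R^{k^2}\to\mathbb R^N$ map a filter to its visible pooled activations. This map is $M(\xi)$-Lipschitz. Call *kinks* of $\xi$ the hyperplanes orthogonal to a non-zero vector $m_q$ or $m_q-m_{q'}$, with $q,q'\notin\mathcal D$. The map $\varphi_\xi$ is linear on each cell of this arrangement.

The linear maps $\xi\mapsto m_q$ and $\xi\mapsto m_q-m_{q'}$, for $q\ne q'$, are onto $\mathbb R^{k^2}$. For the second, the coordinates are differences of pixels along the edges of a union of disjoint paths, so they are linearly independent. Since $k\ge2$, for almost every training set all images are non-blank and no two share a kink.

Each $\varphi_{\xi_i}$ is non-negative and non-zero, so it is not linear. Two adjacent cells therefore carry different linear maps. At a generic point of their common facet, $\varphi_{\xi_i}$ is not differentiable, while all the other $\varphi_{\xi_{i'}}$ are. Hence these continuous functions are linearly independent, and
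$$\Sigma_0=\big(2\,\mathbb E\langle\varphi_{\xi_i}(g),\varphi_{\xi_{i'}}(g)\rangle\big)_{i,i'},\qquad g\sim\mathcal N(0,I_{k^2}),$$
is positive definite. Define $\Sigma_\ell=2\,\mathbb E[\sigma(Y)\sigma(Y)^\top]$ with $Y\sim\mathcal N(0,\Sigma_{\ell-1})$. By induction $Y$ has full support, so $\Sigma_\ell$ is positive definite.

Let $X$ have columns $r_{L-1}(\xi_i)$. In normalized units and given the earlier layers, the Gram matrix of layer $\ell$ is an average of $d$ i.i.d. terms. Their mean is continuous in the previous Gram matrix, and their variance is locally bounded in it. Chebyshev's inequality, applied layer by layer, gives $X^\top X/R^2\to\Sigma_{L-1}$ in probability at initialization.

Apply Lemma 2, with a small enough tolerance, to the test image and the $n$ training images. We obtain $\varepsilon>0$ and an event $\Omega$, determined by the initial hidden weights, with $\mathbb P(\Omega)\ge1-\delta$. On $\Omega$, the conclusions of the lemma hold for these $n+1$ images. Moreover, throughout the ball $\|W_\ell-W_\ell(0)\|_{\rm op}\le\varepsilon b_\ell$,
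$$X^\top X\succeq (R/C)^2I_n,\qquad \|J_q\|\ge\bar J_q/2. \tag{6}$$

Given the hidden weights, $U(0)$ is Gaussian. Also $\mathcal L\le\log K+2\max_{i,c}|z_c(\xi_i)|$. Using (4) and discarding a further event of probability $\delta$, we may assume that at time $0$
$$\mathcal L\le C\tau_LR,\qquad\|U\|\le C\tau_L\sqrt d,\qquad\max_c|\langle U_c,J_q\rangle|\le C\tau_L\bar J_q. \tag{7}$$

### Step 2. Length of the trajectory

Let $E$ be the $K\times n$ matrix of residuals. Set $\Lambda(x)=\min(x,1)$ if $\zeta>0$, and $\Lambda(x)=\sqrt{\min(x,1)}$ if $\zeta=0$. We claim that $\|E\|\ge\Lambda(\mathcal L)/C$.

Pick an example with target $y$ and prediction $p$ such that $\mathrm{KL}(y\|p)\ge\mathcal L$. Let $y_*$ be the smallest positive entry of $y$. If $\|p-y\|\ge y_*/2$, the claim holds. Otherwise $p_c\ge y_c/2$ for all $c$, and
$$\mathrm{KL}(y\|p)\le\sum_cy_c\frac{y_c-p_c}{p_c}\le2\|p-y\|_1 .$$
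The middle sum also equals $\sum_c(y_c-p_c)^2/p_c$, which is at most $2\|p-y\|^2/y_*$ when $y$ has full support. The claim follows.

We have $\nabla_U\mathcal L=EX^\top/n$. So, until the flow stops or leaves the ball, (6) gives
$$\|\dot\theta\|\ge R\|E\|/C\ge R\Lambda(\mathcal L)/C. \tag{8}$$
By (F3), $\|\dot\theta\|\le-C\dot{\mathcal L}/(R\Lambda(\mathcal L))$. The function $1/\Lambda$ is integrable near $\zeta$. Integrating over this time interval and using (4), (7) and (8), we get
$$\int\|\dot\theta\|\,dt\le\frac{C(1+\mathcal L(\theta(0)))}R\le C\tau_L,\qquad\int\|E\|\,dt\le\frac{C\tau_L}R. \tag{9}$$
By (4), $\tau_L\le Cb_\ell/\sqrt d$. For large $d$, the flow therefore never leaves the ball. Then $-\dot{\mathcal L}\ge R^2\Lambda(\mathcal L)^2/C$ until it stops, so $\lim\mathcal L\le\zeta$. Since $\delta$ is arbitrary, (a) follows.

The same argument shows that, for any fixed radius $\varepsilon$, the flow stays in the ball with probability tending to $1$. Theorem 3 now gives the first half of (c).

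### Step 3. Units and their weights

From here until the end of Step 6 we use normalized units, and we also divide $U$ by $\tau_L$. Unprimed quantities are taken at time $0$, and primed ones at an arbitrary time $t$. By (7), (9) and Lemma 2, for all $n+1$ images,
$$\begin{gathered}\|W_\ell\|_{\rm op},\ \|r_\ell\|,\ \|j_\ell\|,\ \|U'-U\|\le C,\qquad\|U\|\le C\sqrt d,\\ \|W_\ell'-W_\ell\|,\ \|r_\ell'-r_\ell\|\le C/\sqrt d .\end{gathered} \tag{10}$$

To treat all layers alike, set $a_0=W_0$. A *unit* of layer $0$ is a row of $a_0$, with activation function $\varphi_\xi$. A unit of layer $\ell\ge1$ is a coordinate of $a_\ell$, with activation function $\sigma$ and a single kink at $0$. Let $D_0$ be the Jacobian of $a_0\mapsto r_0$. It is block diagonal over units and has operator norm at most $C$. For an array $x$ attached to a layer, $|x_v|$ denotes the norm of the block of unit $v$. Almost surely on $\Omega$, no unit starts on a kink.

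For each image and class, define the backward vectors and the gradients of the normalized logit with respect to $W_\ell$:
$$\beta_{L-1}=U_c,\quad\beta_{\ell-1}=W_\ell^\top D_\ell\beta_\ell,\qquad T_0=D_0^\top\beta_0,\quad T_\ell=D_\ell\beta_\ell r_{\ell-1}^\top\quad(\ell\ge1).$$
Write $T_\ell^{i,c}$ for the gradient associated with training image $i$ and class $c$. For each of the $n+1$ images, define finite families
$$\mathcal V_0=\{T_0^{i,c}\}_{i,c},\qquad\mathcal V_\ell=\{T_\ell^{i,c}r_{\ell-1}\}_{i,c}\ \cup\ W_\ell D_{\ell-1}\mathcal V_{\ell-1}.$$
These are the directions in which $a_\ell$ moves to first order. Give a unit $v$ of layer $\ell$ the weight
$$\omega_v=1+\sqrt d\,|(W_\ell j_{\ell-1})_v|+\sum|(\beta_\ell)_v|+\sum|\nu_v|.$$
The sums run over all images, classes and $\nu\in\mathcal V_\ell$, so they have at most $C$ terms. The second term concerns the test image and is omitted for $\ell=0$.

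Call a unit *switched* at time $t$ if, for one of the images, it is outside the open cell in which it started. Let $S(t)$ be the set of such units, and put
$$Q=1+\sup_{t\ge0}\sum_{v\in S(t)}\omega_v^2<\infty .$$
Our goal is to show that $Q\le C\sqrt d$.

### Step 4. A self-bounding inequality for $Q$

*Backward pass.* The matrix $D'_\ell-D_\ell$ is supported on $S(t)$, so $\|(D_\ell'-D_\ell)^\top\beta_\ell\|\le C\sqrt Q$. Also $\|\beta_\ell\|\le C\sqrt d$. Downward induction with (10) gives
$$\|\beta_\ell'-\beta_\ell\|\le C\sqrt Q,\qquad\|T'_\ell-T_\ell\|\le C\sqrt Q. \tag{11}$$
This holds whichever adjacent cell is used to define the gate of a unit lying on a kink.

*Weights.* Near $\theta(t)$, all the $r_\ell$ are non-zero, so the parameters that put some unit on a kink form a null set. Every Clarke subgradient is therefore a convex combination of back-propagated gradients with such choices of gates. Until the flow stops, the normalized matrix $W_\ell$ thus has velocity
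$$-\frac{\tau_LR}{nb_\ell^2}\sum_{i,c}E_{ci}(t)\,\widetilde T_\ell^{i,c}(t),\qquad\text{with}\quad\|\widetilde T_\ell^{i,c}(t)-T^{i,c}_\ell\|\le C\sqrt Q$$
by (11). By (9) and (4), the absolute values of the scalar coefficients integrate to at most $C\tau_L^2/b_\ell^2\le C/d$. Hence
$$\Big\|W'_\ell-W_\ell-\frac1d\sum_{i,c}\lambda^{i,c}_\ell T_\ell^{i,c}\Big\|\le\frac{C\sqrt Q}d\qquad\text{for some }|\lambda^{i,c}_\ell|\le C. \tag{12}$$

*Forward pass.* We claim that, for each image and layer,
$$a'_\ell-a_\ell=\frac1d\sum_{\nu\in\mathcal V_\ell}\lambda_\nu\nu+e_\ell,\qquad|\lambda_\nu|\le C,\quad\|e_\ell\|\le\frac{C\sqrt Q}d. \tag{13}$$
For $\ell=0$ this is (12). If it holds for $\ell$, then
$$|(a'_\ell-a_\ell)_v|\le C_1\omega_v/d+|(e_\ell)_v| \tag{14}$$
for a constant $C_1$. The vector $r'_\ell-r_\ell-D_\ell(a'_\ell-a_\ell)$ vanishes outside $S(t)$, and its blocks have norm at most $C|(a_\ell'-a_\ell)_v|$. By (14), its norm is at most $C\sqrt Q/d$. Now write
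$$a'_{\ell+1}-a_{\ell+1}=(W'_{\ell+1}-W_{\ell+1})r_\ell+W_{\ell+1}(r_\ell'-r_\ell)+(W'_{\ell+1}-W_{\ell+1})(r'_\ell-r_\ell).$$
The last term has norm at most $C/d$ by (10). Using (12) in the first term and the estimate just obtained in the second proves (13) for $\ell+1$.

*Closing the inequality.* Let $\mathrm{gap}_v$ be the initial distance from unit $v$ to a kink, minimized over the images. For $\lambda>0$, set
$$Q_0=\sum_v\omega_v^2\,\mathbb 1\{\mathrm{gap}_v\le(C_1+\lambda)\omega_v/d\}.$$
A switched unit has moved by at least its gap for some image. If it is not counted in $Q_0$, then (14) gives $\omega_v\le d\,|(e_\ell)_v|/\lambda$ for that image. Summing over units and images, using (13), and taking the supremum over $t$, we find
$$Q\le1+Q_0+CQ/\lambda^2 .$$
Here $C$ does not depend on $\lambda$. Fixing $\lambda^2=2C$ yields $Q\le2+2Q_0$.

### Step 5. Bounding $Q_0$

The variable $Q_0$ depends only on the initialization. Each $\beta_\ell$ and each $\nu\in\mathcal V_\ell$ is the image of a row $U_c$ under a linear map determined by the hidden weights. On $\Omega$, this map has operator norm at most $C$. So, given the hidden weights, every coordinate of these arrays is a centered Gaussian of variance at most $C$.

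Fix a unit $v$, an image and a kink. On $\Omega$, the distance to this kink is at least $|g|/(C\sqrt d)$, and $\sqrt d\,|(W_\ell j_{\ell-1})_v|\le C|\tilde g|$. Here $g$ and $\tilde g$ are jointly Gaussian and standard given the earlier layers, and we take $\tilde g=0$ if $\ell=0$. Let $s=C/\sqrt d$. Since $\omega_v\ge1$,
$$\omega_v^2\,\mathbb 1\{|g|\le s\omega_v\}\le\omega_v^4\min(1,s^2/g^2).$$
We integrate first over $U$, then over $\tilde g$ given $g$:
$$\begin{aligned}\mathbb E\big[\mathbb 1_\Omega\,\omega_v^4\min(1,s^2/g^2)\big]&\le C\,\mathbb E\big[(1+\tilde g^4)\min(1,s^2/g^2)\big]\\&\le C\,\mathbb E\big[(1+g^4)\min(1,s^2/g^2)\big]\le Cs .\end{aligned}$$
The last step uses that $(1+x^4)e^{-x^2/2}$ is bounded and that $\int_{\mathbb R}\min(1,s^2/x^2)\,dx=4s$.

There are $Ld$ units, each with at most $C$ kinks. Thus $\mathbb E[\mathbb 1_\Omega Q_0]\le C\sqrt d$. By Markov's inequality, after discarding a third event of probability $\delta$, we have $Q\le C\sqrt d$.

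### Step 6. Bounding the score

Consider the test image. We have $\|j_0'-j_0\|\le C/\sqrt d$. By the definition of $\omega_v$, we also have $\|(D_\ell'-D_\ell)W_\ell j_{\ell-1}\|\le\sqrt{Q/d}$. With (10), induction gives $\|j'_\ell-j_\ell\|\le C\sqrt{Q/d}$. Telescoping,
$$\langle U_c,j'_{L-1}-j_{L-1}\rangle=\langle\beta_0,j_0'-j_0\rangle+\sum_{\ell=1}^{L-1}\Big(\langle\beta_\ell,D'_\ell(W'_\ell-W_\ell)j'_{\ell-1}\rangle+\langle\beta_\ell,(D'_\ell-D_\ell)W_\ell j'_{\ell-1}\rangle\Big).$$
The first two kinds of terms are bounded in absolute value by $C\sqrt d\cdot C/\sqrt d$. The third kind involves only switched units. On those, $\beta_\ell$ has norm at most $\sqrt Q$ and $W_\ell j'_{\ell-1}$ has norm at most $C\sqrt{Q/d}$. Such a term is therefore bounded by $CQ/\sqrt d\le C$. Finally, $|\langle U'_c-U_c,j'_{L-1}\rangle|\le C$ by (10).

### Step 7. Conclusion

Return to the original units. By (6), (7) and Step 6, with probability at least $1-3\delta$,
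$$\sup_{t\ge0}\max_c|\langle U_c(t),J_q(t)\rangle|\le C\tau_L\bar J_q,\qquad\inf_{t\ge0}s_q(t)\ge\frac{\tau_L\bar J_q}{2\sqrt K}.$$
Together with (5), the first inequality proves the second half of (c).

For (b), take $\delta=1/6$. Recall that $G^c_q$ is $\langle U_c,J_q\rangle$ minus its average over classes. So, for each $t$, the $\mathcal G$-measurable event
$$\max_c|G_q^c|\le2C\tau_L\bar J_q,\qquad s_q\ge\frac{\tau_L\bar J_q}{2\sqrt K}$$
has probability at least $1/2$. On this event, (2) and (5) show that $Z\ge2\sqrt K(2C+1)$ implies $\mathrm{GC}^{\hat c}_q\ge\gamma_q$. Since $Z$ is independent of $\mathcal G$,
$$\mathbb P\big(\mathrm{GC}^{\hat c}_q(t)\ge\gamma_q\big)\ge\tfrac12\,\mathbb P\big(Z\ge2\sqrt K(2C+1)\big)>0.$$
This proves (b). ∎

## E Proof of Theorem 4

**Loss and margin.** Let $\bar z$ be the mean logit, so that $z_y-\bar z=\langle\Delta_y,r_0\rangle$. Since $\sum_{c\ne y}(z_c-z_y)=-K(z_y-\bar z)$, convexity of the exponential gives
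$$\log\Big(1+\sum_{c\neq y}e^{z_c-z_y}\Big)\ge\psi(z_y-\bar z),\qquad\psi(x)=\log\big(1+(K-1)e^{-Kx/(K-1)}\big).$$
The left side is the cross-entropy. The function $\psi$ is convex and decreasing, with $\psi(0)=\log K$. By Jensen's inequality, $\mathbb E[z_y-\bar z]\ge\psi^{-1}(\mathcal R)=hw\,\eta$.

**Expected score.** Given the network and $y$, stationarity implies that $u_q$ and $r_0$ have the same mean. Hence
$$\mathbb E[G^y_q]=\frac{\mathbb E\langle\Delta_y,u_q\rangle}{hw}=\frac{\mathbb E[z_y-\bar z]}{hw}\ge\eta .$$
By (2), $\mathrm{GC}^y_q$ is at least $G_q^y+s_qZ$, and also at least $(G_q^y+s_qZ)\mathbb 1_{Z>0}$. Taking expectations gives the two lower bounds.

**Share of the dead zone.** Assume cyclic invariance. Since $L=1$, the vector $\alpha^y$ does not depend on the image, so shifting the image shifts the map. The ratios $(\mathrm{GC}_q^y)^2/\|\mathrm{GC}^y\|^2$, set to $0$ for the zero map, therefore have equal expectations. Their sum is $\mathbb 1_{\mathrm{GC}^y\ne0}$, which proves the identity for $\mathbb E[\mu^2]$.

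The average of $r_0$ over all shifts of the image is $\frac1{hw}\sum_qu_q$. Thus $\sum_qG^y_q$ is the average of $z_y-\bar z$ over shifts. By Jensen's inequality for $\psi$, this sum is positive whenever the loss averaged over shifts is below $\log K$. By Markov's inequality, this $\mathcal G$-measurable event has probability at least $1-\mathcal R/\log K$.

Given $\mathcal G$, the variable $\rho_t\langle\bar U,\sum_qJ_q\rangle$ is non-negative with probability at least $1/2$. When both events occur, $\sum_q\langle U_y,J_q\rangle>0$, so the map is not zero. ∎
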